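# Unique Fault Localisation in Infinite-Dimensional Linear Electrical Networks with Generic Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selvaratnam, Moreschini, Das, Parisini and Sandberg estimate the voltage and current of a fault as functions of a candidate location, and prove that the estimates are exact at the true location. Other locations may fit the data equally well. We prove a converse for nodal network models that depend smoothly on the location. A rank test on the cuts of the network is necessary for the measurements to separate two locations, and is sufficient for almost every value of the known RLC bus loads. For such loads, if all pairs of locations pass the test, then any single fault that carries current is located uniquely, in both edge and distance. No model of the fault dynamics is needed, and the location error is at most linear in the noise.

We evaluate the test on connected simple networks of $n$-conductor Telegrapher lines, for a fault port of dimension $k$ and known connection on a line between buses. If $2k\le n$, then $2k$ scalar sensors are necessary and sufficient, wherever they are placed. If $2k>n$, line lengths are generic and sensors cover whole buses, the test is passed exactly when no bus cuts part of the network off from all sensors.

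## I. Introduction

Sending a repair crew to the wrong power line prolongs an outage, however accurately the distance along that line has been computed. An operator therefore needs to know that a location which explains the measurements is the only one that does. This is hard to guarantee. Sensors are few, the candidate locations form a continuum, and an arc or a falling branch need not behave like any linear impedance.

Selvaratnam et al. [1] treat localisation in linear time-invariant (LTI) networks with infinite-dimensional edges. Their main result [1, Theorem 2] constructs estimates of the fault voltage and current for each candidate location, and shows that they equal the true signals at the true location. If the fault is LTI, and either known or passive, the true location then minimises a cost function. Uniqueness of the minimiser is not established, the faulty edge must be supplied in advance, and measurement noise is left for future work.

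This paper turns that implication into an equivalence. We consider a single fault in a nodal model that depends smoothly on the fault location and has a known RLC load at each bus. We obtain *i)* a load-independent rank test that is necessary for two locations to be separated, and sufficient for almost every load; *ii)* for such loads, when all pairs pass the test, unique recovery of the edge, distance, voltage and current of any fault that carries current; and *iii)* under the same conditions, an error bound of optimal order in the noise. The fault may be nonlinear, time-varying or active.

For networks of $n$-conductor transmission lines, the test becomes a sensor placement rule. Suppose the graph is connected and simple, and the fault lies between two buses on known conductors. For almost every load, any two scalar sensors locate a single-phase fault when $n\ge2$. If the graph is 2-connected and the line lengths are also generic, any two fully instrumented buses locate a fault on any number of phases. For the single-phase fault simulated in [1], uniqueness holds with no genericity assumption.

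Pairwise rank conditions are a standard tool in fault isolation. Sun [2] has recently used one to characterise the identifiability of forced-oscillation sources at a single frequency. The closest work to our placement rule is that of Caputo, Hamdi and Knippel [3], who identify a source at a node of a finite-dimensional graph wave equation from two observed nodes. They assume that certain minors are non-zero, prove that this fails when a cut vertex hides part of the graph from the sensors, and report numerical evidence for the converse. Several sources are treated in [4], using many more sensors. In power systems, monitor placement has been approached by integer programming [5], and the ambiguity caused by sparse phasor measurements is studied in [6]. Here we determine when the rank condition holds simultaneously for a continuum of locations on distributed edges.

Several ideas are borrowed. Lemma 2 is a symmetric-block version of rank formulas for decentralised fixed modes [7] and mixed matrices [8]. The dimension count in Theorem 1 follows Sontag's principle that $2r+1$ experiments identify $r$ parameters [9]. Our cost function is a variable projection [10]. Inferring distance from the difference between propagation modes is familiar from travelling-wave fault location [11].

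Section II states the problem, and Section III builds the model for line networks. Section IV proves the main theorem. Section V derives the placement rule, shows that it is sharp, and treats two non-generic classes of networks. Section VI concludes.

### A. Nomenclature

*1) Sets and signals:* Let $\mathbb C^+_\alpha:=\{s\in\mathbb C\mid \operatorname{Re}s>\alpha\}$. A signal has *exponential order* $\alpha$ if it is locally integrable on $[0,\infty)$ and is $O(e^{\alpha t})$ as $t\to\infty$. Its Laplace transform is written with the corresponding capital letter.

*2) Linear algebra:* The transpose, conjugate transpose and $j$th largest singular value of $A$ are $A^\top$, $A^*$ and $\sigma_j(A)$. The *normal rank* of a meromorphic matrix on $\mathbb C^+_\alpha$, written $\operatorname{nrank}$, is its largest rank. It is attained outside a discrete set, and hence at all but isolated real points.

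## II. Problem Formulation

### A. Network modelling

We keep the four ports of [1]. The voltage $v_1$ at Port 1 and the current $i_2$ into Port 2 are known. Both $v_3$ and $i_3$ are measured at Port 3, which has dimension $m$ and may be attached to any external network. Each of its $m$ components is called a *scalar sensor*. The fault is attached to Port 4, which has dimension $k$. The known signal is $u:=(v_1,i_2,v_3,i_3)$.

Collect the voltages at Ports 2 and 3 into $x(t)\in\mathbb R^N$. Then $v_3=Cx$, where $C$ selects $m$ distinct coordinates. The coordinates of $x$ are partitioned into blocks called *buses*, and $\mathcal V$ is the set of buses.

Let $\mathbb S$ be the space of real symmetric $N\times N$ matrices that are block diagonal for this partition. A *load* is a triple $\lambda=(\lambda_0,\lambda_1,\lambda_2)\in\mathbb S^3$ of shunt conductances, capacitances and inverse inductances. "Almost every load" refers to Lebesgue measure on $\mathbb S^3$. The loads built from positive resistors, capacitors and inductors, placed between conductors and to ground, form a set with non-empty interior.

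**Assumption 1 (Signals).** The signals $u,x,v_4,i_4$ have exponential order $\alpha\ge0$.

**Assumption 2 (Nodal model).** The search domain $\mathcal D\subset\mathbb R$ is a finite union of disjoint compact intervals of positive length, and contains the fault location $\ell$. On $\mathbb C^+_\alpha$,

$$M_\lambda(s)X=E(s)U+B(s;\ell)I_4,\qquad V_4=Q(s;\ell)\operatorname{col}(X,I_4,U),\tag{1}$$

where $M_\lambda(s):=M(s)+\lambda_0+s\lambda_1+s^{-1}\lambda_2$. The load and the matrices $M,E,B,Q$ are known. These matrices are analytic in $s$ and real for real $s$. Moreover, $B(s;d)$ is smooth in $(s,d)$ for $d$ in a neighbourhood of $\mathcal D$.

Each interval of $\mathcal D$ parametrises one edge, so $\ell$ encodes both the edge and the distance along it. The network need not be rational, passive or stable. A load is *regular* if $\det M_\lambda\not\equiv0$.

*Remark 1 (Relation to the admittance model):* Equation (1) follows from the relation $I=Y(s;\ell)V$ of [1] by solving its last block row for $V_4$. With the subscript $b$ denoting Ports 2 and 3 together,

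$$M=Y_{bb}-Y_{b4}Y_{44}^{-1}Y_{4b},\qquad B=-Y_{b4}Y_{44}^{-1}.$$

This requires $Y_{44}$ to be invertible and $Y$ to be smooth in $d$. It also requires $M$ and $E$ to be independent of $d$, which says that the position of an open-circuited fault port has no effect on the network.

*Case Study 1 (Single line):* The example of [1] is an $n$-conductor line with an ideal voltage source at one end and sensors on every conductor at the other. It has one bus, with $C=\mathbf I_n$.

### B. Fault localisation

No relation between $v_4$ and $i_4$ is assumed.

**Problem 1 (Unmodelled fault).** Under Assumptions 1 and 2, determine $\ell$, $v_4$ and $i_4$ from $u$, given only that $I_4\not\equiv0$.

For a regular load, define the meromorphic functions

$$\rho:=V_3-CM_\lambda^{-1}EU,\qquad H(s;d):=CM_\lambda(s)^{-1}B(s;d).$$

The residual $\rho$ is computed from known signals, and (1) gives

$$\rho(s)=H(s;\ell)I_4(s).\tag{2}$$

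To compare two locations, put

$$\mathsf B(s;d,d'):=\begin{bmatrix}B(s;d)&\dfrac{B(s;d')-B(s;d)}{d'-d}\end{bmatrix},\qquad \mathsf H:=CM_\lambda^{-1}\mathsf B.$$

The divided difference means $\partial_dB$ when $d=d'$. Thus $\mathsf B$ is analytic in $s$, and smooth in $(d,d')$ near $\mathcal D^2$.

**Definition 1 (Separation).** A pair $(d,d')\in\mathcal D^2$ is *separated* if $\operatorname{nrank}\mathsf H(\cdot\,;d,d')=2k$. The network is *separating* if its load is regular and every pair, including those with $d=d'$, is separated.

## III. Admittance Modelling

We now construct (1) for networks of transmission lines. Section IV does not depend on this construction.

### A. Transmission line element

Consider an $n$-conductor line of length $L$, with real symmetric parameter matrices $\mathbf L,\mathbf C\succ0$ and $\mathbf R,\mathbf G$. Take $\alpha$ large enough that $\alpha\mathbf L+\mathbf R\succeq0$ and $\alpha\mathbf C+\mathbf G\succeq0$. Set

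$$Z:=\mathbf Ls+\mathbf R,\qquad A:=(\mathbf Cs+\mathbf G)Z,\qquad S(y):=\sum_{j\ge0}\frac{A^jy^{2j+1}}{(2j+1)!}.$$

For $s\in\mathbb C^+_\alpha$, the matrix $A$ has no eigenvalue in $(-\infty,0]$. Indeed, $A\psi=-\mu\psi$ with $\mu\ge0$ and $\psi\neq0$ would give

$$(Z\psi)^*(\mathbf Cs+\mathbf G)Z\psi=-\mu(Z\psi)^*\psi,$$

and only the left side has positive real part. Hence $S(y)$ is invertible for $y>0$. For real $s>\alpha$, $A$ is a product of positive definite matrices, so it is diagonalisable with positive eigenvalues. In that case $S(y)=\Gamma^{-1}\sinh\Gamma y$, where $\Gamma:=A^{1/2}$.

The connection of the fault is described by a known matrix $W\in\mathbb R^{n\times k}$ of rank $k$. The fault injects the current $Wi_4$, and $v_4$ is $W^\top$ times the local line voltage. For example, $W$ is a coordinate vector for a phase-to-ground fault, and $W=\mathbf I_n$ for a fault on all phases.

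Let the line have ends $a,b$, with the fault at distance $y$ from $a$. By the Telegrapher's equation, $\Psi:=Z^{-1}V$ satisfies $\Psi''=A\Psi-WI_4\delta_y$, and $-\Psi'$ is the line current. Solving for the current entering at $a$ and for the fault voltage gives

$$I_a=S(L)^{-1}\big(S'(L)Z^{-1}V_a-Z^{-1}V_b\big)-B_aI_4,\tag{3}$$

$$V_4=B_a^\top V_a+B_b^\top V_b+W^\top ZS(y)S(L-y)S(L)^{-1}WI_4,\tag{4}$$

where

$$B_a:=S(L)^{-1}S(L-y)W,\qquad B_b:=S(L)^{-1}S(y)W.\tag{5}$$

Equation (4) uses $ZAZ^{-1}=A^\top$. The current entering at $b$ follows by symmetry.

### B. Network composition

In a *line network*, every bus has $n$ conductors, and the lines between buses form a connected simple graph $\mathcal G$. Additional lines, called *feeders*, each join a bus to a separate ideal voltage source. Different lines may have different parameter matrices. Besides its load, each bus may carry a known shunt admittance that is analytic on $\mathbb C^+_\alpha$ and real for real $s$. The intervals of $\mathcal D$ parametrise, by length, compact portions of the interiors of distinct lines or feeders.

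Kirchhoff's current law and (3)–(5) yield Assumption 2. For distinct buses $a,b$, the block $M_{ab}$ is the invertible matrix $-(ZS(L))^{-1}$ if they are adjacent, and is zero otherwise. The only non-zero blocks of $B$ are those in (5). Let $\bar B$ and $\bar{\mathsf B}$ denote $B$ and $\mathsf B$ with the rows belonging to source terminals included.

A feeder reaches only one bus, so searching along it needs a further condition.

**Assumption 3 (Searched feeders).** The domain $\mathcal D$ meets at most one feeder at each bus. If it meets a feeder, then $k=1$, and there is an $s$ for which $W$ is not an eigenvector of that feeder's matrix $A(s)$.

**Lemma 1.** In a line network, $\operatorname{nrank}\bar{\mathsf B}=2k$ for every pair in $\mathcal D^2$. Under Assumption 3, also $\operatorname{nrank}\mathsf B=2k$.

*Proof:* Take $s>\alpha$ real. If the two locations lie on different lines, then $\bar{\mathsf B}$ is column equivalent to $[\bar B(d)\ \ \bar B(d')]$. One of the lines has an end that does not belong to the other. This gives a block triangular submatrix whose diagonal blocks, of the form (5), have rank $k$. Under Assumption 3, the two lines have distinct non-empty sets of bus ends, so the same argument applies to $\mathsf B$.

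Next, let the locations have coordinates $y,y'$ on one line. Replace $W$ by $\mathbf I_n$ and diagonalise $\Gamma$. The non-zero rows of $\bar{\mathsf B}$ split into $2\times2$ blocks, one for each eigenvalue $\gamma$, with determinants

$$\frac{\sinh\gamma(y'-y)}{(y'-y)\sinh\gamma L}\ne0.$$

At $y'=y$, this is $\gamma/\sinh\gamma L$. Multiplying on the right by $\operatorname{diag}(W,W)$ gives rank $2k$.

It remains to treat $\mathsf B$ when both locations lie on one feeder. Measure $y$ from the source. The only non-zero block row is $S(L)^{-1}S(y)\,[W\ \ \phi(\Gamma)W]$, where

$$\phi(\gamma)=\frac1{y'-y}\left(\frac{\sinh\gamma y'}{\sinh\gamma y}-1\right),$$

or $\phi(\gamma)=\gamma\coth\gamma y$ if $y'=y$. The function $t\coth t$ is strictly increasing for $t>0$, and

$$\gamma\,\partial_\gamma\log\frac{\sinh\gamma y'}{\sinh\gamma y}=\gamma y'\coth\gamma y'-\gamma y\coth\gamma y.$$

So $\phi$ is strictly increasing in either case, and $\phi(\Gamma)$ has the same eigenvectors as $A$. By Assumption 3, $W$ is such an eigenvector only for isolated $s$. ∎

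## IV. Localisation Algorithm

We first determine which pairs are separated. The fault signals are then estimated, and finally the location is recovered by scalar minimisation.

### A. Algebraic analysis

For $K\subseteq\mathcal V$, with complement $\bar K$, define the *cut matrix*

$$\Delta_K:=\begin{bmatrix}M_{\bar KK}&\mathsf B_{\bar K}\\ C_K&0\end{bmatrix}.\tag{6}$$

The subscript $\bar K$ selects rows and $K$ selects columns. Loads are block diagonal, so they do not enter (6).

**Definition 2 (Cut test).** A pair $(d,d')$ *passes the cut test* if $\operatorname{nrank}\Delta_K(\cdot\,;d,d')\ge2k$ for every $K\subseteq\mathcal V$, including $\emptyset$ and $\mathcal V$.

The next result concerns one real frequency, so its matrices are constant.

**Lemma 2.** Let $M\in\mathbb R^{N\times N}$, $\mathsf B\in\mathbb R^{N\times r}$ and $C\in\mathbb R^{m\times N}$. The matrix

$$\Theta(g):=\begin{bmatrix}M+g&\mathsf B\\ C&0\end{bmatrix}$$

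has full column rank for some $g\in\mathbb S$ if and only if $\operatorname{rank}\Delta_K\ge r$ for every $K\subseteq\mathcal V$.

*Proof:* Let $N_K$ be the number of coordinates in $K$. Form $\Theta_K(g)$ by deleting from $\Theta(g)$ the columns of the buses in $\bar K$. It has $N_K+r$ columns, and its rows are those of $\Delta_K$ together with $N_K$ rows belonging to $K$. If $\Theta(g)$ has full column rank, then so does $\Theta_K(g)$, which forces $\operatorname{rank}\Delta_K\ge r$.

For the converse, choose $g$ to maximise the ranks of all the $\Theta_K$ at once. This is possible because each maximum is attained outside a proper algebraic set. Suppose that $\operatorname{col}(\psi,f)\neq0$ lies in the kernel of $\Theta(g)$, and set $K:=\{a\mid\psi_a\ne0\}$. Then $\operatorname{col}(\psi_K,f)$ is a non-zero kernel vector of $\Theta_K(g)$.

Fix $a\in K$ and a real vector $\eta$ with $\eta^\top\psi_a\neq0$. Adding $\eta\eta^\top$ to block $a$ of $g$ adds $\tilde\eta\hat\eta^\top$ to $\Theta_K(g)$, where $\tilde\eta$ and $\hat\eta$ are copies of $\eta$ padded with zeros. If $\tilde\eta$ were outside the range of $\Theta_K(g)$, the new kernel would be $\ker\Theta_K(g)\cap\hat\eta^\perp$. This is strictly smaller than the old kernel, contradicting maximality. Hence $\tilde\eta$ lies in the range.

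The admissible vectors $\eta$ span block $a$. The range of $\Theta_K(g)$ therefore contains every vector supported on the rows of $K$, and

$$\operatorname{rank}\Theta_K(g)=N_K+\operatorname{rank}\Delta_K\ge N_K+r.$$

This contradicts the existence of a non-zero kernel vector. ∎

Lemma 2 leaves a null set of bad loads for each pair of locations. There is a two-parameter family of pairs, so the union of these sets need not be null. We overcome this by using three frequencies.

**Theorem 1 (Separated pairs).** Let Assumption 2 hold.

1. For every regular load, each separated pair passes the cut test.
2. There is a null set $\mathcal Z\subset\mathbb S^3$, depending only on $M,B,C$ and $\mathcal D$, such that every $\lambda\notin\mathcal Z$ is regular and separates every pair that passes the cut test.

*Proof:* Write $\Theta(s,\xi,g)$ for the matrix of Lemma 2 formed from $M(s)$ and $\mathsf B(s;\xi)$, where $\xi=(d,d')$. Let $\Lambda(s):=\lambda_0+s\lambda_1+s^{-1}\lambda_2$. Wherever $M_\lambda(s)$ is invertible, $\Theta(s,\xi,\Lambda(s))$ has full column rank exactly when $\mathsf H(s;\xi)$ does. Clause 1 follows from Lemma 2 at a suitable real $s$.

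For Clause 2, fix distinct rationals $s_1,s_2,s_3>\alpha$. By the Vandermonde determinant,

$$\lambda\mapsto(g_1,g_2,g_3):=\big(\Lambda(s_1),\Lambda(s_2),\Lambda(s_3)\big)$$

is a linear automorphism of $\mathbb S^3$. Since $\det(M(s_1)+g_1)$ is a non-zero polynomial in $g_1$, the irregular loads form a null set.

Let $\Xi\subset\mathbb R^2$ be the open set of pairs near $\mathcal D^2$ for which every cut matrix has rank at least $2k$ at all three frequencies. Define

$$p_j(\xi,g):=\det\big(\Theta(s_j,\xi,g)^\top\Theta(s_j,\xi,g)\big).$$

This is a polynomial in $g$ with coefficients smooth in $\xi$. By Lemma 2, it is not the zero polynomial for any $\xi\in\Xi$.

Suppose that $\xi\in\Xi$ and $p_j(\xi,g_j)=0$ for $j=1,2,3$. For each $j$, some partial derivative $D_jp_j$ with respect to $g$, possibly of order zero, satisfies

$$D_jp_j(\xi,g_j)=0,\qquad \nabla_gD_jp_j(\xi,g_j)\ne0.\tag{7}$$

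Only finitely many triples $(D_1,D_2,D_3)$ can occur. For each triple, (7) defines a smooth submanifold of $\Xi\times\mathbb S^3$ of codimension three, because the three non-zero gradients involve separate variables $g_j$. Its dimension is $\dim\mathbb S^3-1$, so its projection to $\mathbb S^3$ is null.

Let $\mathcal Z$ consist of the irregular loads and the loads corresponding to these projections, over all rational triples. It is a countable union of null sets. If a pair $\xi$ passes the cut test, then $\xi\in\Xi$ for some rational triple. For $\lambda\notin\mathcal Z$, some $p_j(\xi,\Lambda(s_j))$ is then non-zero. Hence $\Theta(s,\xi,\Lambda(s))$ has full normal column rank, and so does $\mathsf H$. ∎

### B. Signal estimation

Let the load be regular. For each $d$ with $\operatorname{nrank}H(\cdot\,;d)=k$, define

$$\begin{aligned}\hat I_4(\cdot\,;d)&:=(H^\top H)^{-1}H^\top\rho,\\ \hat X(\cdot\,;d)&:=M_\lambda^{-1}(EU+B\hat I_4),\\ \hat V_4(\cdot\,;d)&:=Q\operatorname{col}(\hat X,\hat I_4,U),\end{aligned}\tag{8}$$

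with $H,B,Q$ evaluated at $d$. Since $H$ is real on the real axis, $\det(H^\top H)\not\equiv0$, and the estimates are meromorphic. Our main result says that they are exact at the true location, and gives conditions under which they explain the data nowhere else.

**Theorem 2 (Unique fault signal estimates).** Let Assumptions 1 and 2 hold, with a regular load.

1. If $\operatorname{nrank}H(\cdot\,;\ell)=k$, then $\hat I_4(\cdot\,;\ell)=I_4$ and $\hat V_4(\cdot\,;\ell)=V_4$. Their inverse Laplace transforms equal $i_4$ and $v_4$ almost everywhere.
2. If the network is separating and $I_4\not\equiv0$, then (8) is defined for every $d\in\mathcal D$, and
$$H(\cdot\,;d)\hat I_4(\cdot\,;d)=\rho\iff d=\ell.\tag{9}$$
Consequently, $u$ determines $\ell$, $v_4$ and $i_4$.
3. If every pair in $\mathcal D^2$ passes the cut test, then the network is separating for almost every load. The exceptional set is independent of $\ell$, of the fault dynamics and of the excitation. If some pair fails the test, then no load makes the network separating.

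*Proof:* Substituting (2) into (8) gives $\hat I_4(\cdot\,;\ell)=I_4$. Equation (1) then gives $\hat X(\cdot\,;\ell)=X$ and $\hat V_4(\cdot\,;\ell)=V_4$. In particular, all singularities of these estimates in $\mathbb C^+_\alpha$ are removable. Uniqueness of the Laplace transform completes Clause 1.

In a separating network, $H(\cdot\,;d)$ has normal rank $k$ for every $d$, because it forms the first $k$ columns of $\mathsf H$. For any $f\in\mathbb C^k$, equation (2) gives

$$\rho(s)-H(s;d)f=\mathsf H(s;d,\ell)\begin{bmatrix}I_4(s)-f\\(\ell-d)I_4(s)\end{bmatrix}.\tag{10}$$

Suppose the left side vanishes identically for $f=\hat I_4(s;d)$. Since $\mathsf H$ is injective outside a discrete set, $(\ell-d)I_4\equiv0$, and so $d=\ell$. The reverse implication in (9) follows from Clause 1. The equation in (9) involves only $u$ and the known model, which proves Clause 2.

Clause 3 follows from Theorem 1. ∎

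*Remark 2 (Comparison with [1]):* For the model (1), Clause 1 is the exactness statement of [1, Theorem 2]. It needs full rank at one frequency only. The growth bound, uniform singular value bound, initial quiet interval and fault model of [1] are not used. We do not claim that the estimates at $d\neq\ell$ are Laplace transforms, and we never invert them. Clauses 2 and 3 have no counterpart in [1].

*Remark 3 (Choice of left inverse):* Separation requires $m\ge2k$, so $H$ is tall. The Moore–Penrose inverse used in [1] need not be analytic for tall matrices, as $\operatorname{col}(1,e^{-s})$ shows. This is why (8) uses the plain transpose.

### C. Optimisation

Choose $\beta>\alpha$ and $\omega_B>0$ such that $M_\lambda$ is invertible on the segment $\Omega:=\{\beta+\hat\jmath\omega\mid|\omega|\le\omega_B\}$, where $\hat\jmath$ is the imaginary unit. With $s=\beta+\hat\jmath\omega$, define

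$$J(d):=\left(\int_{-\omega_B}^{\omega_B}\min_{f\in\mathbb C^k}\|\rho(s)-H(s;d)f\|^2\,\mathrm d\omega\right)^{1/2}.$$

Evaluating $J$ takes one linear least-squares problem per frequency. The fault time does not appear.

**Corollary 1 (Stable localisation).** Under the hypotheses of Clause 2 of Theorem 2, $J$ is continuous, and there exist $c,c'>0$, depending on the network, the fault and $\Omega$, such that

$$\forall d\in\mathcal D,\qquad c\,|d-\ell|\le J(d)\le c'|d-\ell|.\tag{11}$$

If $\rho$ is replaced by any $\tilde\rho$ with $\|\tilde\rho-\rho\|_{\mathcal L_2(\Omega)}\le\varepsilon$, then the resulting cost $\tilde J$ is continuous, and each of its global minimisers satisfies $|\tilde d-\ell|\le2\varepsilon/c$.

*Proof:* Fix $d_0$. For all but finitely many $s\in\Omega$, the matrix $H(s;d_0)$ has rank $k$, so the integrand is continuous in $d$ at $d_0$. The integrand is bounded by $\|\rho(s)\|^2$, and dominated convergence gives continuity of $J$. The same argument applies to $\tilde J$.

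By (10), the lower bound in (11) holds with

$$c^2:=\min_{d\in\mathcal D}\int_{-\omega_B}^{\omega_B}\sigma_{2k}\big(\mathsf H(s;d,\ell)\big)^2\|I_4(s)\|^2\,\mathrm d\omega.$$

This integral is continuous in $d$, and its integrand has finitely many zeros for each $d$. Hence $c>0$. Taking $f=I_4(s)$ in (10) gives the upper bound.

Distance to a subspace is 1-Lipschitz, so $|\tilde J-J|\le\varepsilon$. Therefore

$$c\,|\tilde d-\ell|\le\tilde J(\tilde d)+\varepsilon\le\tilde J(\ell)+\varepsilon\le2\varepsilon.\qquad∎$$

For small $\varepsilon$, the faulty edge is thus identified exactly. The order $\varepsilon$ cannot be improved by any estimator based on $\tilde\rho$, since moving the same fault current from $\ell$ to $d$ changes $\rho$ by only $O(|d-\ell|)$ in $\mathcal L_2(\Omega)$.

## V. Analytical Validation

### A. Assumption verification

We now evaluate the cut test on line networks. Call a 4-cycle $a_1b_1a_2b_2$ of $\mathcal G$ *degenerate* if $\det[M_{b_ia_j}]_{i,j=1}^2\equiv0$. For $n=1$, this is a Wheatstone bridge whose transfer admittances balance at every frequency.

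For almost every choice of line lengths, no 4-cycle is degenerate. Indeed, at a fixed real $s$, the determinant is analytic in the lengths. It tends to $\det M_{b_1a_1}\det M_{b_2a_2}\neq0$ as the length of $b_1a_2$ tends to infinity.

**Theorem 3 (Sensor placement).** Consider a line network.

1. Suppose that $2k\le n$ and Assumption 3 holds. Every pair passes the cut test if and only if $m\ge2k$.
2. Suppose that $2k>n$, that $\mathcal G$ has at least two buses and no degenerate 4-cycle, and that $\mathcal D$ meets every line of $\mathcal G$ but no feeder. Let Port 3 consist of all conductors of the buses in a set $\mathcal O$. Every pair passes the cut test if and only if
$$\text{for each bus }b,\text{ every component of }\mathcal G-b\text{ contains a bus of }\mathcal O.\tag{12}$$

In both cases, if the stated condition fails, then the test fails for a pair with $d\ne d'$.

*Proof:* By Lemma 1, $\Delta_\emptyset=\mathsf B$ has normal rank $2k$. The matrix $\Delta_{\mathcal V}=[C\ \ 0]$ has rank $m$. For any other $K$, some line crosses from $K$ to $\bar K$, so $\operatorname{nrank}\Delta_K\ge n$. This proves Clause 1.

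For Clause 2, first let $K$ be a component of $\mathcal G-b$ without sensors. Take $d\ne d'$ on a line with an end in $K$. Only the $n$ rows of $\Delta_K$ belonging to $b$ can be non-zero, so the test fails.

Conversely, assume (12). Then $\mathcal O\neq\emptyset$, and taking $b\in\mathcal O$ shows that $|\mathcal O|\ge2$. Hence $m\ge2n\ge2k$, which settles $K=\mathcal V$. Three kinds of non-empty proper subset $K$ remain.

*Case 1: $K=\{a\}$.* Suppose the two locations do not lie on a common line incident to $a$. After deletion of $a$, a common line keeps both ends, while distinct lines keep distinct non-empty sets of ends. The proof of Lemma 1 then gives $\operatorname{nrank}\mathsf B_{\bar K}=2k$.

Suppose instead that both locations lie on the line $ab$. Either $a$ has another neighbour, or $\{a\}$ is a component of $\mathcal G-b$ and so $a\in\mathcal O$. In each case, $\Delta_K$ has a block row $[T\ \ 0]$ with $T$ invertible of size $n$. The block row of $b$ has rank at least $k$ in the $\mathsf B$ columns. The total rank is at least $n+k\ge2k$.

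*Case 2: two crossing lines $a_1b_1$ and $a_2b_2$, with $a_1,a_2\in K$, have no common end.* The submatrix $[M_{b_ia_j}]$ is either block triangular with invertible diagonal blocks, or belongs to a non-degenerate 4-cycle. Its normal rank is $2n$.

*Case 3: $|K|\ge2$, and any two crossing lines meet.* The crossing lines form a bipartite graph, so they all share one end. We claim that there is a crossing line $ab$, with $a\in K$, and a sensor bus $o\in K\setminus\{a\}$.

If the crossing lines share an end $a\in K$, then $K\setminus\{a\}$ is a non-empty union of components of $\mathcal G-a$, and (12) supplies $o$. Otherwise they share an end $b\in\bar K$ and have at least two different ends in $K$. Then $K$ is a union of components of $\mathcal G-b$, so it contains a sensor bus $o$, and we can choose $a\ne o$.

The rows of $b$ and of the sensors at $o$, together with the columns of $a$ and $o$, give the submatrix

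$$\begin{bmatrix}M_{ba}&M_{bo}\\0&\mathbf I_n\end{bmatrix},$$

which has rank $2n$. ∎

In a tree, (12) asks for sensors at every leaf. In a 2-connected graph, it holds for any two sensor buses.

### B. Sharpness

When two locations are not separated, even a known fault impedance cannot distinguish them under all excitations.

**Proposition 1 (Indistinguishable faults).** Consider a line network with a regular load. Suppose its shunt admittances are $O(|s|^qe^{\tau\operatorname{Re}s})$ on a right half-plane, for some $q,\tau\ge0$. Let $d\ne d'$ be a pair that is not separated, and let $\Phi$ be any $k\times k$ impedance that is bounded and analytic on $\mathbb C^+_0$ and real for real $s$. Then there are source voltages and bus current injections for which faults at $d$ and $d'$, each obeying $V_4=-\Phi I_4$, produce the same $u$. All port signals have some exponential order, and at least one of the faults carries current.

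*Proof:* Consider the functions that are analytic on some right half-plane, real for real $s$, and $O(|s|^qe^{\tau\operatorname{Re}s})$ for some $q,\tau$. They form an integral domain, with field of fractions $\mathbb F$.

The ABCD matrix of a line of length $y$ is $O(e^{y\operatorname{Re}s/\nu})$ on $\mathbb C^+_0$ for some $\nu>0$; see [12, Theorem 2], as quoted in [1, Section III-A]. Its blocks include $ZS(y)$ and $S'(y)$. Hence all coefficients in (1) and (3)–(5) lie in $\mathbb F$.

Since the pair is not separated, there exist $I_4,I_4'\in\mathbb F^k$, not both zero, with $H(\cdot\,;d)I_4=H(\cdot\,;d')I_4'$. Under any common excitation, these two fault currents give the same sensor voltages.

Let $X^0$ list the voltages that the buses and source terminals would have without a fault. It can be assigned freely through the excitation. By (4) and superposition, the two fault voltages are

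$$V_4=\bar B(d)^\top X^0+Z_dI_4,\qquad V_4'=\bar B(d')^\top X^0+Z_{d'}I_4',$$

for some matrices $Z_d,Z_{d'}$ over $\mathbb F$. By Lemma 1, $[\bar B(d)\ \ \bar B(d')]^\top$ has full row rank. We can therefore choose $X^0$ over $\mathbb F$ so that $V_4=-\Phi I_4$ and $V_4'=-\Phi I_4'$.

Finally, fix $t_0>0$. Multiply all port variables in both scenarios by a common denominator, and then by $s^{-q}e^{-Ts}$ with the integer $q$ and the delay $T$ large. The linear equations are preserved, and each variable becomes $O(|s|^{-2}e^{-t_0\operatorname{Re}s})$ on a right half-plane. By the Bromwich integral, each is the transform of a real continuous signal of exponential order that vanishes on $[0,t_0]$. ∎

These faults also satisfy the switched fault model of [1], with the switch closing before $t_0$. The excitation is a worst case, so a fault model may still help for other excitations.

### C. Networks with special structure

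Balanced loads and absent loads both form null sets, so Theorem 1 does not directly cover them. We treat them separately. Throughout this subsection, $n\ge2$, $k=1$, and Port 3 consists of all conductors of one bus $o$.

Call an $n\times n$ matrix *balanced* if it is a linear combination of $\mathbf I_n$ and the all-ones matrix.

**Proposition 2 (Balanced networks).** Consider a line network satisfying Assumption 3, in which all line matrices and shunt admittances are balanced, and $W$ is a coordinate vector. It is separating for almost every load in the space of loads with balanced blocks.

*Proof:* Let $P_0$ project orthogonally onto the all-ones vector, and put $P_1:=\mathbf I_n-P_0$. The vectors $P_0W$ and $P_1W$ are independent eigenvectors of every balanced matrix. Restrict each bus to their span. This preserves regularity and the rank of $\mathsf H$, and yields two uncoupled scalar copies of $\mathcal G$, each with a sensor at $o$. Balanced loads correspond linearly and bijectively to independent scalar loads on the two copies. By Theorem 1, it suffices to check the cut test for this model.

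Let a cut meet the two copies in $K_0$ and $K_1$. If $K_i\ne\emptyset$, then a crossing line or the sensor in copy $i$ gives a row that is non-zero in the columns of $K_i$, and zero in those of $K_{1-i}$. If $K_i=\emptyset$, then (5) gives a non-zero row in copy $i$ that is supported in the $\mathsf B$ columns. Unless both sets are empty, the rows from the two copies are independent. If both are empty, Lemma 1 applies. ∎

For unloaded networks, an explicit condition on the lengths is enough. We use the following result of Berkolaiko and Liu [13, Theorem 3.6]. Consider the Laplacian on a connected compact metric graph, with Dirichlet conditions at some leaves and Kirchhoff conditions at all other vertices. Suppose that every cycle has at least two vertices of degree three or more. Then, for a dense set of edge lengths, every eigenvalue is simple and no eigenfunction vanishes at a Kirchhoff vertex.

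**Proposition 3 (Unloaded networks).** Consider a line network with no shunts and $\lambda=0$. Suppose that:

1. all lines and feeders have the same parameter matrices, and there is an $s$ for which $W$ is not an eigenvector of $A(s)$;
2. every cycle contains at least two buses of degree three or more, counting feeders;
3. the lengths of the lines and feeders are linearly independent over $\mathbb Q$.

Then the network is separating.

*Proof:* For $z>0$, let $\mu(z)$ be the $|\mathcal V|\times|\mathcal V|$ matrix with entries $-1/\sinh zL$ for adjacent buses, and zero for other distinct buses. Its diagonal entries are the sums of $\coth zL$ over incident lines and feeders. Let $b(z;d)$ have entries $\sinh z(L-y)/\sinh zL$ and $\sinh zy/\sinh zL$ at the bus ends of the line containing $d$, and zeros elsewhere.

The matrix $\mu$ is irreducible and strictly diagonally dominant, with positive diagonal and non-positive off-diagonal entries. Its inverse is therefore entrywise positive, and $h(z;d):=(\mu^{-1}b)_o>0$. For real $s>\alpha$, equations (3) and (5) show that $M$ is invertible and

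$$\mathsf H=Z\Gamma^{-1}h(\Gamma;d)\,[W\ \ \phi(\Gamma)W],\qquad \phi(z):=\frac{h(z;d')-h(z;d)}{(d'-d)\,h(z;d)},$$

with $\phi=\partial_dh/h$ if $d=d'$.

Both $\phi$ and its derivative are quotients of real exponential polynomials. Hence $\phi$ is either constant or strictly monotone for large $z$. All eigenvalues of $\Gamma(s)$ tend to infinity with $s$. In the monotone case, $\phi(\Gamma)$ and $A$ therefore have the same eigenvectors for large $s$, and the pair is separated.

Suppose, then, that $\phi$ is constant. Regard the network as a metric graph, with Dirichlet conditions at the source terminals. The function $G(z;\cdot):=h(z;\cdot)/z$ is the Green function of $z^2-\partial^2$ with pole at $o$.

If $d\ne d'$, then $G(z;d')=\kappa G(z;d)$ for a constant $\kappa$. If $d=d'$, then $\phi$ is $z$ times a quotient of exponential sums with constant coefficients, so it can be constant only if it is zero. In either case,

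$$\mathcal F\,G(z;\cdot)=0\quad\text{for all }z>0,\tag{13}$$

where $\mathcal F\varphi:=\varphi(d')-\kappa\varphi(d)$ or $\mathcal F\varphi:=\varphi'(d)$, respectively.

After clearing denominators, (13) is a finite identity $\sum_jc_je^{za_j}=0$. The $a_j$ are integer linear forms in the lengths and the local coordinates $y,y'$, and the $c_j$ do not depend on these quantities. Extend the lengths to a basis of the rational span of the lengths, $y$ and $y'$. Perturb the lengths slightly, keep any other basis elements fixed, and extend $\mathbb Q$-linearly. This moves $y,y'$ only slightly and preserves every equality $a_i=a_j$. Thus (13) persists for all nearby lengths, at nearby interior points, which remain distinct if $d\ne d'$.

Choose nearby lengths for which the conclusion of [13] holds, and let $\varphi_j$ be the real normalised eigenfunctions. By the resolvent identity, $G(z;\cdot)-G(1;\cdot)$ is meromorphic in $z^2$, with values in the domain of the Laplacian. Its residues are $\varphi_j(o)\varphi_j$. The functional $\mathcal F$ is continuous on that domain in the graph norm, and $\varphi_j(o)\ne0$. So (13) gives $\mathcal F\varphi_j=0$ for every $j$. The eigenfunctions span a dense subspace of the domain, and hence $\mathcal F$ vanishes on it. This is false for a suitable smooth function supported near $d'$. ∎

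### D. Results for the case study

In Case Study 1, $\mathsf H=M_\lambda^{-1}\mathsf B$. Suppose that $k=1$, and that $W$ fails to be an eigenvector of $A(s)$ for some $s$. By Lemma 1, the network is then separating for every regular load, including $\lambda=0$.

For the three-phase line simulated in [1], and in the notation used there, $A(s)$ has the eigenvalues

$$C_Es\big((L_S+2L_M)s+R\big)\quad\text{and}\quad(C_E+3C_K)s\big((L_S-L_M)s+R\big).$$

They belong to the all-ones vector and its orthogonal complement, and are different polynomials because $C_KR>0$. The simulated fault has $W=(1,0,0)^\top$, which lies in neither eigenspace.

The true location is therefore the only zero of $J$ for every fault resistance, and for any other fault on that phase which carries current. For comparison, the passivity cost of [1] was reported to lose numerical accuracy above about $5\ \Omega$. Our uniqueness statement concerns exact data. With noise, the constant $c$ in Corollary 1 scales with the fault current, so weak faults remain harder to locate.

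If the fault port has dimension two or three, the cut $K=\emptyset$ fails for every pair. Proposition 1 then shows that any two locations can be confused under some excitation.

## VI. Concluding Remarks

For smooth nodal models with generic known loads, the cut test decides which fault locations are separated by the measurements. When every pair passes, the known signals determine the location, voltage and current of any single fault that carries current, and the location depends stably on the data. On line networks, under the hypotheses of Theorem 3, the test reduces to counting sensors when $2k\le n$ and to a connectivity condition when $2k>n$.

Some limitations remain. The exceptional set of loads is not described explicitly, and the constant $c$ may be very small for weak faults or distant sensors. We have not studied its size numerically. The network and its loads must be known, and only one fault is considered. For $2k>n$, partially instrumented buses are covered by the cut test but not by the placement rule.
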